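# A short convergence proof for alternating steepest descent methods in matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating steepest descent (ASD) and its scaled variant, ScaledASD, complete a low rank matrix by updating its two factors in turn with exact line-search. Tanner and Wei proved that the limit points of ASD, and the full rank limit points of ScaledASD, are stationary. In this note we derive both statements from one inequality, which is proved by applying Pythagoras' theorem twice. The proof is self-contained and shows that the rank assumptions are unnecessary.

*Keywords:* Matrix completion, alternating steepest descent, exact line-search, stationary points

## 1. Introduction

Recovering a low rank matrix $Z^0\in\mathbb{R}^{m\times n}$ from its entries on an index set $\Omega$ is often attempted by minimizing

$$f(X,Y):=\frac12\|P_\Omega(Z^0-XY)\|_F^2 \tag{1}$$

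over $X\in\mathbb{R}^{m\times r}$ and $Y\in\mathbb{R}^{r\times n}$, where $P_\Omega$ sets the entries outside $\Omega$ to zero. Tanner and Wei [6] introduced ASD and ScaledASD for this problem. Their main theorem [6, Thm. 4.1] states that, if the iterates $(X_i,Y_i)$ of ScaledASD have full rank, then every full rank limit point is stationary. Its counterpart for ASD [6, Thm. 3.2] has no rank assumption.

The difficulty is that the algorithms never take a step in $Y$ from the point $(X_i,Y_i)$. The usual descent estimate controls the gradient in $Y$ at $(X_i,Y_{i-1})$ and at $(X_{i+1},Y_i)$. These points are not known to be close to $(X_i,Y_i)$, because the stepsizes have no a priori upper bound. General analyses of block coordinate methods, such as [3, 9], place conditions on the stepsizes. For alternating least squares the gradient in question vanishes by construction, see [1, 5].

The proof in [6] first shows that the gradients at the start of the two updates adjacent to $(X_i,Y_i)$ tend to zero along a convergent subsequence. This step uses the stepsize formulas and the convergence of $(X_i^TX_i)^{-1/2}$ and $(Y_iY_i^T)^{-1/2}$, which requires a full rank limit. A second lemma then transfers the conclusion from $(X_i,Y_{i-1})$ to $(X_i,Y_i)$. This is the only earlier proof known to us, and the tensor version in [8, Thm. 3.1] is modelled on it.

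Here we use the fact that the decrease of $f$ in one update bounds the partial gradient at both ends of that update. *This removes the transfer lemma, the stepsize formulas and all limits of scaling matrices, and with them the rank assumptions.*

The ingredients have precedents. For a convex function with $L$-Lipschitz gradient, an exact steepest descent step decreases the function by at least $(\|g\|^2+\|g_+\|^2)/(2L)$, where $g$ and $g_+$ are the gradients before and after the step. This follows from [4, Thm. 2.1.5] and the two orthogonality relations used by de Klerk, Glineur and Taylor [2, Sec. 4]; see Teboulle and Vaisbourd [7] for related estimates with fixed stepsizes. Our lemma is a least squares form of this inequality, which we prove directly. The interpretation of scaled gradients as orthogonal projections appears in Olikier, Uschmajew and Vandereycken [5, Sec. 3.2], and the use of the two updates adjacent to an iterate is retained from [6]. Our contribution is the combination of these ideas, and no cited result is used in the proof.

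The rest of the note has three parts. In Sec. 2 we recall the algorithms, in Sec. 3 we prove the theorem, and Sec. 4 concludes.

## 2. Alternating steepest descent and its scaled variant

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|_2$ for the spectral norm, and $A^\dagger$ for the Moore–Penrose pseudoinverse. Recall that $A^\dagger A$ is the orthogonal projector onto the range of $A^T$. In the notation of [6], the partial gradients of (1) in $X$ and $Y$ are

$$\nabla f_Y(X)=-RY^T\quad\text{and}\quad\nabla f_X(Y)=-X^TR,\qquad\text{where } R=P_\Omega(Z^0-XY). \tag{2}$$

A point is *stationary* if both vanish. The two methods are stated together in Alg. 1.

---

**Algorithm 1** ASD and ScaledASD ([6])

**Input:** $P_\Omega(Z^0)$, $X_0\in\mathbb{R}^{m\times r}$, $Y_0\in\mathbb{R}^{r\times n}$

**For** $i=0,1,2,\dots$

1. Set $R=P_\Omega(Z^0-X_iY_i)$, and $d=RY_i^T$ (ASD) or $d=RY_i^\dagger$ (ScaledASD).
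2. Set $X_{i+1}=X_i+td$, where $t\in\mathbb{R}$ minimizes $f(X_i+td,Y_i)$.
3. Set $R=P_\Omega(Z^0-X_{i+1}Y_i)$, and $d=X_{i+1}^TR$ (ASD) or $d=X_{i+1}^\dagger R$ (ScaledASD).
4. Set $Y_{i+1}=Y_i+td$, where $t\in\mathbb{R}$ minimizes $f(X_{i+1},Y_i+td)$.

---

Each line-search is a least squares problem in one variable, so it has a minimizer. If there are several, any one may be taken. For full rank factors, $Y^\dagger=Y^T(YY^T)^{-1}$ and $X^\dagger=(X^TX)^{-1}X^T$. The search lines are then those of [6, Algs. 3 and 4], whose stepsize formulas give the minimizers along these lines. Hence Alg. 1 agrees with those algorithms whenever they are defined.

## 3. ASD and ScaledASD convergence analysis

The following statement contains both [6, Thm. 3.2] and [6, Thm. 4.1].

**Theorem 3.1.** *For both ASD and ScaledASD, every limit point $(X^*,Y^*)$ of the iterates $(X_i,Y_i)$ is stationary, whatever the ranks of the iterates and of the limit.*

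*Proof.* The values $f(X_0,Y_0)\ge f(X_1,Y_0)\ge f(X_1,Y_1)\ge\cdots\ge0$ converge, so

$$\Delta_i:=f(X_i,Y_{i-1})-f(X_{i+1},Y_i)\to0.$$

For $i\geq 1$, the point $(X_i,Y_i)$ is the start of an update of $X$ and the end of an update of $Y$, each of which decreases $f$ by at most $\Delta_i$. By Lem. 3.2 below,

$$\|\nabla f_{Y_i}(X_i)\|_F^2\le2\|Y_i\|_2^2\,\Delta_i\quad\text{and}\quad\|\nabla f_{X_i}(Y_i)\|_F^2\le2\|X_i\|_2^2\,\Delta_i.$$

Along a subsequence converging to $(X^*,Y^*)$ the right-hand sides tend to zero. The gradients (2) are continuous, so both vanish at $(X^*,Y^*)$. □

**Lemma 3.2.** *In either method, an update from $(X,Y)$ to $(X_+,Y)$ satisfies*

$$\|\nabla f_Y(X)\|_F^2+\|\nabla f_Y(X_+)\|_F^2\le2\|Y\|_2^2\,\big(f(X,Y)-f(X_+,Y)\big), \tag{3}$$

*and an update from $(X,Y)$ to $(X,Y_+)$ satisfies*

$$\|\nabla f_X(Y)\|_F^2+\|\nabla f_X(Y_+)\|_F^2\le2\|X\|_2^2\,\big(f(X,Y)-f(X,Y_+)\big). \tag{4}$$

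*Proof.* Transposing the problem exchanges the two kinds of update, so it suffices to prove (3). Let $R$ and $R_+$ be the residuals before and after the update $X_+=X+td$. Put $M=Y^T$ for ASD and $M=Y^\dagger Y$ for ScaledASD, so that $dY=RMM^T$ in both cases. The optimality of $t$, together with $P_\Omega(R_+)=R_+$, gives

$$0=\langle R_+,P_\Omega(dY)\rangle=\langle R_+,dY\rangle=\langle R_+M,RM\rangle.$$

Since $R-R_+=tP_\Omega(dY)$, this says both that $R_+\perp R-R_+$ and that $R_+M\perp RM$. Applying Pythagoras' theorem to each pair,

$$\begin{aligned}
\|RM\|_F^2+\|R_+M\|_F^2&=\|(R-R_+)M\|_F^2\\
&\le\|M\|_2^2\,\|R-R_+\|_F^2=\|M\|_2^2\,\big(\|R\|_F^2-\|R_+\|_F^2\big).
\end{aligned} \tag{5}$$

For ASD this is (3). For ScaledASD, $M$ is the orthogonal projector onto the range of $Y^T$. Thus $\|M\|_2\le1$ and $\|AY^T\|_F=\|AMY^T\|_F\le\|Y\|_2\|AM\|_F$ for $A=R$ and $A=R_+$, so (5) again gives (3). □

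This completes the proof of Thm. 3.1.

### 3.1. A rate for ScaledASD

Inequality (5) also yields a quantitative statement, which holds even when the iterates are unbounded.

**Corollary 3.3.** *Let $(X_i,Y_i)$ be the iterates of ScaledASD and $R_i=P_\Omega(Z^0-X_iY_i)$. Then*

$$\sum_{i=1}^\infty\Big(\|R_iY_i^\dagger Y_i\|_F^2+\|X_iX_i^\dagger R_i\|_F^2\Big)\le2f(X_0,Y_0).$$

*In particular, the smallest of the first $N$ summands is at most $2f(X_0,Y_0)/N$.*

*Proof.* Apply (5) to the update that starts at $(X_i,Y_i)$, and its transposed form to the update that ends there. Since $\|M\|_2\le1$, adding the two shows that the $i$th summand is at most $2\Delta_i$. Finally, $\sum_{i=1}^N\Delta_i=f(X_1,Y_0)-f(X_{N+1},Y_N)\le f(X_0,Y_0)$. □

Rates of the same order were obtained in [5] for alternating least squares, and for a variant of ScaledASD which selects the factor to update by a Gauss–Southwell rule.

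## 4. Conclusion

The stationarity of limit points of ASD and ScaledASD follows from the optimality condition of the line-search, read as two orthogonality relations. In ScaledASD the scaling acts on the residual as an orthogonal projector, so the conditioning of the factors plays no role and rank deficient limits need no separate treatment. As in [6], the theorem concerns stationarity for (1). It does not assert that limit points exist or that they recover $Z^0$.
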